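# Polynomial Equivalence of Quadratization and Sum-of-Squares Lyapunov Certificates under Extension and Weight Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A region of attraction of a polynomial system can be certified by a sum-of-squares (SOS) identity in the original coordinates, or by lifting the system exactly to a quadratic one and bounding a single spectral norm. The second test looks far more restrictive. It requires a quadratic Lyapunov function to decrease on a whole ellipsoid, most of which lies off the lifting manifold.

We prove that the two methods simulate each other once the off-manifold extension and the Lyapunov weight are free. The overhead does not depend on coefficients or stability margins. For a vector field of degree $d$ and any $D\ge d-1$, an SOS certificate of degree $2D$ for a compact set yields a spectral-norm certificate for that set on the full monomial lift of degree $2D$. Conversely, a certificate on the lift of degree $D$ yields an SOS certificate of degree $4D$. For fixed $d$ and quadratically generated lifts, the least certifying dimension is polynomially equivalent to the state dimension plus the least number of multiplications needed to evaluate an SOS certificate.

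In fixed dimension and degrees, the SOS hypothesis can be removed. Suppose a polynomial Lyapunov function $V$ has quadratic positivity and decrease margin $\alpha$ on $\{V\le1\}$, and the coefficients of $V$ and of the system are at most $1/\alpha$. Then $\{V\le1-\alpha\}$ is certified by a polynomial lift of dimension $O(\log^4(1/\alpha))$. On an explicit cubic family, lifts of polynomial dimension succeed while every monomial SOS basis has exponential size. With the identity weight on monomial lifts, a simulation uniform in the margin is impossible. The results concern existence and dimension. We do not bound conditioning or the cost of searching for a certificate.

## 1. Introduction

An inner estimate of a region of attraction (ROA) consists of a set of initial states and a proof that they converge to the equilibrium. For polynomial systems there are two algebraic formats for this proof. One is an SOS identity for a polynomial Lyapunov function [13, 15]. The other adjoins polynomial variables until the dynamics are quadratic [6, 11] and certifies an ellipsoid in the enlarged space. We determine how the power of the two formats compares.

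The ellipsoidal test is due to Tesi, Villoresi, and Genesio [17] and Kramer [10]. It bounds the cubic part of the Lyapunov derivative by a spectral norm, minimized over matrix representations of the quadratic term. Cai and Pogudin [7] showed that a lift can be made locally stable by adding *stabilizers*, which are quadratic relations among the lifted variables. Cai and Zardini [8] described all off-manifold extensions of a lift, and optimized diagonal stabilizer gains and the representation for the weight $Q=I$. Their comparisons with SOS are mixed. They note that their experiments prove neither an asymptotic advantage nor uniform dominance, and they propose freeing the extension and the weight. That is the setting studied here.

Quantitative results on the SOS side mostly concern degree. Peet and Papachristodoulou [14] bounded the degree of an SOS Lyapunov function exponentially in a Lipschitz-to-decay ratio, and Zhao, Zhao, and Gan [19] proved that this order is necessary. Worst-case degrees of positivity certificates grow like a power of the inverse margin [16, 18]. To our knowledge, no earlier theorem transfers an SOS certificate to a lifted ellipsoid.

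The difficulty is that an SOS identity says nothing off the lifting manifold, while a certifying ellipsoid contains the symmetric convex hull of the lifted set. One might try to make the lifted nonlinearity weak on this hull, but complex equilibria then force the degree of the lift to grow as the margin shrinks (Proposition 5.3). We use instead the fact that the optimized spectral norm ignores energy-preserving quadratic terms, however large they are.

**Contributions and organization.** Section 2 defines the certificates. With the extension and the weight free, we prove the following.

1. An SOS certificate in a layered lift $E$, a class that includes the full monomial lifts, gives a spectral certificate on $E+EE$. The converse holds for every lift (Theorem 3.1).
2. For vector fields of fixed degree, the dimension of quadratically generated lifts is polynomially equivalent to the state dimension plus the arithmetic cost of SOS certificates (Theorem 4.3).
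3. For fixed dimension and degrees, a polynomial Lyapunov function with quadratic margins needs no SOS structure. It gives a lift of dimension polylogarithmic in the inverse margin and the coefficient bound (Theorem 4.5).

Section 5 gives two separations from monomial SOS programs, and shows that diagonal weights and the closed-form radius are both insufficient. Technical proofs are in the appendices.

Several ingredients have precedents. Ahmadi and Parrilo [2] used powers of a Lyapunov function to improve its algebraic certificate. Lemma 3.4 rests on the description of the gauge image in [8, App. B.7], and Lemma 3.5(a) is a weighted form of the stabilizers of [7]. Positivity proofs written as arithmetic circuits appear in [3]. Proposition 4.4 accelerates, by repeated squaring, the denominator removal used in algebraic proofs of Schmüdgen's theorem [4]. Its treatment of coefficients as variables follows Delzell [9].

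## 2. Preliminaries

### 2.1. Notation

Let $\mathfrak m$ be the space of real polynomials in $x=(x_1,\dots,x_n)$ that vanish at the origin, and let $\mathfrak m_D$ consist of those of degree at most $D$. For spaces of polynomials $E$ and $E'$, we write $EE'$ for the span of all products, and set

$$E^{[2]}:=E+EE .$$

Thus $\mathfrak m_D^{[2]}=\mathfrak m_{2D}$. Norms are Euclidean or spectral, and $\|v\|^2=\sum_i v_i^2$ for a vector of polynomials. A symmetric matrix $P$ is identified with the form $P(w)=w^\top Pw$. Inequalities between forms are pointwise.

### 2.2. Polynomial systems, lifts, and extensions

Throughout,

$$\dot x=p(x),\qquad p(0)=0,\qquad \deg p\le d,\qquad d\ge2, \tag{2.1}$$

and $Lf:=\nabla f\cdot p$.

**Definition 2.1 (lift; admissible extension).** A *lift* is a finite-dimensional space $E\subset\mathfrak m$ that contains $x_1,\dots,x_n$ and satisfies $LE\subset E^{[2]}$. Put $N=\dim E$, and let $\Phi$ list a basis of $E$ beginning with $x$. An *admissible extension* is a field

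$$F(w)=Aw+H(w\otimes w)\quad\text{on }\mathbb R^N,\qquad F\circ\Phi=L\Phi .$$

These are the quadratizations of [7, 8], with polynomial auxiliary variables allowed. The space $\mathfrak m_D$ is a lift for $D\ge d-1$. If $E$ is a lift, then so is $E^{[2]}$, because $L(EE)\subset E\,E^{[2]}$.

**Definition 2.2 (generated and layered lifts).** A lift is *quadratically generated* if it has a basis beginning with $x$ in which every later element is a polynomial of degree at most two in its predecessors. It is *layered* if there is a chain of lifts

$$\mathfrak m_D=E_0\subset E_1\subset\dots\subset E_\ell=E,\qquad D\ge d-1,\qquad E_j\subset E_{j-1}^{[2]} .$$

Layered lifts are quadratically generated, as are the inner-quadratic monomial lifts of [7, 8]. If $E$ is layered, then so is $E^{[2]}$.

### 2.3. Spectral and sum-of-squares certificates

Partition $H=[M_1,\dots,M_N]$ into square blocks, so that $H(w\otimes w)=\sum_i w_iM_iw$. Suppose $A^\top P+PA=-Q$, with $P=P_f^\top P_f\succ0$ and $Q=Q_f^\top Q_f\succ0$. Following [8, 10], define

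$$G=\operatorname{col}_i(M_i^\top P+PM_i),\qquad J_Q=(P_f^\top\otimes Q_f^\top)^{-1}GQ_f^{-1},$$

where $\operatorname{col}$ stacks blocks vertically. Then

$$2w^\top PF(w)=-Q(w)+(P_fw\otimes Q_fw)^\top J_Q\,Q_fw . \tag{2.2}$$

The last term has absolute value at most $\|J_Q\|\sqrt{P(w)}\,Q(w)$. Hence $\{P(w)\le\rho^2\}$ is positively invariant and lies in the lifted ROA whenever $\rho\|J_Q\|<1$. The same holds when $\rho$ is below the closed-form radius

$$\rho_{\rm an}=\frac{\lambda_{\min}(Q)}{2\|H\|\sqrt{\|P\|}} .$$

**Definition 2.3 (spectral certificate).** A lift *carries a spectral certificate* for a compact set $K\subset\mathbb R^n$ if there are an admissible pair $(A,H)$ and matrices $P,Q$ as above with

$$\|J_Q\|\,\max_{x\in K}\sqrt{P(\Phi(x))}<1 .$$

The choice of $H$ includes the representation gauge. This is the test of [8], with the whole extension space and every positive definite weight available.

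**Definition 2.4 (SOS certificate).** An *SOS certificate* for $K$ is a triple of finite vectors $v,r,s$ with entries in $\mathfrak m$ such that $V=\|v\|^2$ satisfies

$$-LV=\|r\|^2+\|s\|^2(1-V),\qquad \max_K V<1, \tag{2.3}$$

and every $x_i$ lies in the span of the entries of $v$ and in the span of the entries of $r$. The certificate *lies in* $E$ if all its entries do. It has *degree at most* $2D$ if it lies in $\mathfrak m_D$.

The span conditions express the usual requirement that $V-\kappa\|x\|^2$ and $-LV-\|s\|^2(1-V)-\kappa\|x\|^2$ be SOS for some $\kappa>0$. Both $V$ and the multiplier are free.

## 3. Simulation in both directions

### 3.1. The equivalence

**Theorem 3.1 (mutual simulation).** Let $K\subset\mathbb R^n$ be compact.

(a) If an SOS certificate for $K$ lies in a layered lift $E$, then $E^{[2]}$ carries a spectral certificate for $K$, in any basis $\Phi$.

(b) If a lift $E$ carries a spectral certificate for $K$, then an SOS certificate for $K$ lies in $E^{[2]}$.

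The proof is in Section 3.3. Taking $E=\mathfrak m_D$ interlaces the two degree hierarchies.

**Corollary 3.2 (monomial lifts).** Let $D\ge d-1$. If $K$ has an SOS certificate of degree at most $2D$, then $\mathfrak m_{2D}$ carries a spectral certificate for $K$. If $\mathfrak m_D$ carries a spectral certificate for $K$, then $K$ has an SOS certificate of degree at most $4D$.

If $s=0$ in (2.3), then $V$ can be rescaled freely, so one fixed lift certifies every compact set. With free extension and weight, the unbounded threshold seen in the scalar example of [8, §3.2] thus has a counterpart for every system with a global certificate of this form.

### 3.2. Partial certificates

We first build a certificate with singular matrices and then make them definite. Fix a lift $\bar E$, a basis $\Phi$, and one admissible extension $F_0$, with Lie derivative $L_0$. For $f\in\bar E$, let $\hat f$ be the linear form on $\mathbb R^N$ with $\hat f\circ\Phi=f$. Hats act entrywise on vectors.

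Let $I_2$ be the space of polynomials $h(w)$ of degree at most two with $h\circ\Phi=0$. We write $\equiv$ for equality modulo

$$\operatorname{span}\{w_ih:\ 1\le i\le N,\ h\in I_2\}.$$

If $f\in\bar E$ and $g$ has degree at most two with $g\circ\Phi=Lf$, then $L_0\hat f-g\in I_2$. Hence

$$\ell\,L_0\hat f\equiv\ell\,g\qquad\text{for every linear form }\ell. \tag{3.1}$$

**Definition 3.3 (partial certificate).** A *partial certificate with bound* $\gamma$ consists of forms $P,Q\succeq0$ and a cubic form $c$ such that

$$L_0P\equiv-Q+c,\qquad c=\sum_j\ell_jb_j,\qquad \ell_j^2\le P,\qquad |b_j|\le\gamma_jQ,\qquad\sum_j\gamma_j\le\gamma .$$

Here the sum is finite, the $\ell_j$ are linear forms, the $b_j$ are quadratic forms, and $\gamma_j\ge0$.

**Lemma 3.4 (realization).** If a partial certificate with bound $\gamma$ has $P,Q\succ0$, then some admissible $(A,H)$ satisfies $A^\top P+PA=-Q$ and $\|J_Q\|\le\gamma$.

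*Proof.* See Appendix A.1. ∎

For $P\succeq0$, define the subspace of variables that $P$ controls:

$$\mathcal R(P):=\{f\in\bar E:\ \hat f^2\le CP\text{ for some }C\}.$$

Thus $P\succ0$ exactly when $\mathcal R(P)=\bar E$.

**Lemma 3.5 (two moves).** Let $(P,Q,c)$ be a partial certificate and let $f\in\bar E$.

(a) If $f\in\mathcal R(Q)+\mathcal R(P)\mathcal R(Q)$, the certificate can be modified so that $f\in\mathcal R(Q)$.

(b) If $f\in\mathcal R(Q)$ and $Lf\in\mathcal R(Q)^{[2]}$, the certificate can be modified so that $f\in\mathcal R(P)$.

Neither move shrinks $\mathcal R(P)$ or $\mathcal R(Q)$. The changes in $P$ and in the bound can be made arbitrarily small.

*Proof.* See Appendix A.2. ∎

### 3.3. Proof of the equivalence

*Proof of Theorem 3.1(a).* We work in the layered lift $\bar E=E^{[2]}$. It contains $y:=V$, the products $v_iv_j$, the derivatives $Lv_j$, and the entries of $t:=v\otimes r$ and $u:=v\otimes s$. It also contains $\mathfrak m_{2D}\supset\mathfrak m_d$, where $\mathfrak m_D$ is the first layer of $E$.

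*Step 1: square the Lyapunov function.* By (2.3), $Ly=-\|r\|^2-\|s\|^2+\|u\|^2$. For an entry $a$ of $r$ or $s$,

$$\hat y\hat a^2-\sum_i\widehat{v_ia}^{\,2}
=\hat a\Big(\hat y\hat a-\sum_i\hat v_i\,\widehat{v_ia}\Big)+\sum_i\widehat{v_ia}\,\big(\hat v_i\hat a-\widehat{v_ia}\big)\equiv0,$$

since each parenthesis belongs to $I_2$. Together with (3.1), this gives

$$L_0(\hat y^2)\equiv-Q_1+c_1,\qquad Q_1:=2\|\hat t\|^2+2\|\hat u\|^2,\qquad c_1:=2\hat y\|\hat u\|^2 .$$

The whole multiplier term is now one linear form times one quadratic form dominated by $Q_1$.

A second representation of $V^2$ has the same derivative. Using (3.1) and $\sum_i\hat v_i\widehat{v_iv_j}-\hat y\hat v_j\in I_2$, we find

$$L_0\sum_{i,j}\widehat{v_iv_j}^{\,2}\equiv4\sum_j\widehat{Lv_j}\sum_i\hat v_i\,\widehat{v_iv_j}\equiv4\hat y\sum_j\hat v_j\,\widehat{Lv_j}\equiv L_0(\hat y^2).$$

For $\theta\in(0,1)$, put

$$P_1:=(1-\theta)\hat y^2+\theta\sum_{i,j}\widehat{v_iv_j}^{\,2}.$$

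Then $(P_1,Q_1,c_1)$ is a partial certificate with bound $(1-\theta)^{-1/2}$, and $P_1\circ\Phi=V^2$. By the span conditions in Definition 2.4, every $x_ix_j$ lies in $\mathcal R(P_1)\cap\mathcal R(Q_1)$.

*Step 2: control the original variables.* Repeated use of Lemma 3.5(a) puts every monomial of even degree in $\mathfrak m_d$ into $\mathcal R(Q)$. Call the resulting certificate $(P,Q,c)$.

Let $\bar P$ and $\bar Q$ be the quadratic parts of $V$ and $-LV$. Both are positive definite by Definition 2.4, and $J_p^\top\bar P+\bar PJ_p=-\bar Q$ for the Jacobian $J_p$ of $p$ at the origin.

In (3.1), represent a monomial $\mu$ of $p$ of even degree by $\hat\mu$. Represent a monomial $x_j\mu$ of odd degree at least three by $\hat x_j\hat\mu$. Since $\hat x_i\hat x_j\hat\mu\equiv\widehat{x_ix_j}\,\hat\mu$, we obtain

$$L_0\bar P(\hat x)\equiv-\bar Q(\hat x)+e_1+e_2 .$$

Here $e_1$ is a linear combination of products $\hat x_i\hat\mu$, and $e_2$ is a linear combination of products $\hat\mu\hat\mu'$, with $\mu,\mu'\in\mathcal R(Q)$. Therefore, for $0<\delta\le1$,

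$$\delta|e_1+e_2|\le C\sqrt\delta\,\big(Q+\delta\bar Q(\hat x)\big),$$

with $C$ independent of $\delta$. Set

$$P'=P+\delta\bar P(\hat x),\qquad Q'=Q+\delta\big(\bar Q(\hat x)-e_1-e_2\big)\ge(1-C\sqrt\delta)\big(Q+\delta\bar Q(\hat x)\big).$$

For small $\delta$, the triple $(P',Q',c)$ is a partial certificate whose bound has grown by at most the factor $(1-C\sqrt\delta)^{-1}$. Every $x_i$ now lies in $\mathcal R(P')\cap\mathcal R(Q')$. We drop the primes.

*Step 3: climb the layers.* Let $E_0\subset E_1\subset\cdots$ be the chain of $\bar E$. Each monomial of degree at least two in $E_0=\mathfrak m_D$ is some $x_i$ times a monomial of lower degree. Thus Lemma 3.5(a) gives $E_0\subset\mathcal R(Q)$. Since $LE_0\subset E_0^{[2]}$, Lemma 3.5(b) then gives $E_0\subset\mathcal R(P)$.

Suppose $E_{j-1}\subset\mathcal R(P)\cap\mathcal R(Q)$. Move (a) applies to a basis of $E_j\subset E_{j-1}^{[2]}$. Move (b) then applies to that basis because $E_j$ is a lift. After finitely many moves, $P,Q\succ0$.

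Fix $\varepsilon>0$. Choose $\theta$, and then each later parameter in turn, small enough that the final bound is at most $1+\varepsilon$ and $P\circ\Phi\le V^2+\varepsilon$ on $K$. Lemma 3.4 gives

$$\|J_Q\|\max_K\sqrt{P\circ\Phi}\le(1+\varepsilon)\sqrt{\max_KV^2+\varepsilon}\,,$$

which is less than one for small $\varepsilon$. ∎

*Proof of Theorem 3.1(b).* Choose $\rho>\max_K\sqrt{P\circ\Phi}$ with $\rho\|J_Q\|<1$. Put $v=P_f\Phi/\rho$, $b=Q_f\Phi$, $T=\rho J_Q$, and $V=\|v\|^2$. By (2.2),

$$\begin{aligned}
-2\rho^2LV&=2\|b\|^2-2(v\otimes b)^\top Tb\\
&=\|v\otimes b-Tb\|^2+\|(I-T^\top T)^{1/2}b\|^2+\|b\|^2(1-V).
\end{aligned}$$

All entries lie in $E^{[2]}$. The entries of $v$ span $E$, and so do those of $(I-T^\top T)^{1/2}b$, because $\|T\|<1$. Finally, $V<1$ on $K$. ∎

## 4. The dimension of a certifying lift

### 4.1. Lifted dimension and arithmetic cost

A polynomial of high degree may be cheap to evaluate. For polynomial lifts, this cost governs the dimension.

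**Definition 4.1 (cost).** The *cost* of a finite subset of $\mathfrak m$ is the least $m$ for which it lies in $\operatorname{span}(x,g_1,\dots,g_m)$, where each $g_i$ is a product of two elements of $\operatorname{span}(x,g_1,\dots,g_{i-1})$. The cost of an SOS certificate is the cost of the set of its entries.

Allowing constants in intermediate steps does not change the cost, because $(a_0+a)(b_0+b)\in\operatorname{span}(1,a,b,ab)$ for constants $a_0,b_0$.

**Lemma 4.2 (layered closure).** A set of cost $m$ lies in a layered lift of dimension at most

$$\binom{n+3d-2}{n}+m(m+2n+2).$$

*Proof.* See Appendix B.1. ∎

**Theorem 4.3 (polynomial equivalence of sizes).** Fix $d$, and let $K$ be compact.

(a) If $K$ has an SOS certificate of cost $m$, then a quadratically generated lift of dimension $O_d(n^{6d-4}+m^4)$ carries a spectral certificate for $K$.

(b) If a quadratically generated lift of dimension $N$ carries a spectral certificate for $K$, then $K$ has an SOS certificate of cost at most $N(N+1)/2$.

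*Proof.* For (a), take $E$ from Lemma 4.2 and apply Theorem 3.1(a). The lift $E^{[2]}$ is layered and has dimension $O((\dim E)^2)$.

For (b), form the pairwise products of the basis elements in order. Each auxiliary basis element is a linear combination of its predecessors and of products already formed. Thus $N(N+1)/2$ multiplications span $E^{[2]}$, and Theorem 3.1(b) applies. ∎

Since $N\ge n$, the least values of $N$ and of $n+m$ bound each other polynomially. The degree of the certificate, its coefficients, and the convergence time do not enter.

### 4.2. Lyapunov functions without sum-of-squares structure

A valid Lyapunov inequality may have no SOS proof of low degree. In fixed dimension, it nevertheless has one of low cost.

**Proposition 4.4 (positivity at logarithmic cost).** For all $n$ and $e$ there is a constant $C$ with the following property. Let $t\ge2$, and let $f,g\in\mathbb R[x]$ have degree at most $e$ and coefficients of absolute value at most $t$. Assume that

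1. $f(0)=0$ and $g(0)>0$;
2. $f\ge\|x\|^2/t$ on $\{g>-1/t\}$;
3. $t-\|x\|^2-\lambda g$ is SOS for some $\lambda\ge0$.

Then $f=\|r\|^2+\|s\|^2g$, where the entries of $r$ and $s$ lie in $\mathfrak m$ and have cost at most $C\log t$.

*Proof.* See Appendix B.2. ∎

**Theorem 4.5 (arbitrary polynomial Lyapunov functions).** For all $n,d,e$ there is a constant $C$ with the following property. Let $0<\alpha\le1/2$, and let $V\in\mathfrak m_e$. Suppose the coefficients of $p$ and $V$ have absolute value at most $1/\alpha$, and

$$V\ge\alpha\|x\|^2,\qquad -LV\ge\alpha\|x\|^2\qquad\text{on }\{V\le1\}.$$

Then $K=\{V\le1-\alpha\}$ has an SOS certificate of cost at most $C\log(1/\alpha)$. It also has a spectral certificate on a quadratically generated lift of dimension at most $C\log^4(1/\alpha)$.

*Proof.* Constants depend only on $n,d,e$. The polynomial $V$ has no linear part. Its quadratic part $V_2$ and the quadratic part of $-LV_2$ are both at least $\alpha\|x\|^2$. On $\{V\le1\}$ we have $\|x\|^2\le1/\alpha$. Hence, for some $C_1\ge1$,

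$$V_2\le\alpha^{-C_1},\qquad -LV_2\ge\alpha\|x\|^2-\alpha^{-C_1}\|x\|^3\ge\tfrac\alpha2\|x\|^2-\tfrac12\alpha^{-2C_1-1}\|x\|^4$$

on that set. Put

$$\eta=\alpha^{2C_1+3},\qquad W=(1+\alpha)V^2+\eta V_2 .$$

Then $W=\|v\|^2$ for a vector $v$ of bounded cost whose span contains every $x_i$. On $K$ we have $W\le1-\alpha+\eta\alpha^{-C_1}<1$. The set $\{W<1+\alpha\}$ lies in $\{V\le1\}$, and there

$$-LW\ge2\alpha^2\|x\|^4+\tfrac{\eta\alpha}2\|x\|^2-\tfrac{\alpha^2}2\|x\|^4\ge\tfrac{\eta\alpha}2\|x\|^2 .$$

Apply Proposition 4.4 with

$$f=-LW-\tfrac{\eta\alpha}{4}\|x\|^2,\qquad g=1-W,\qquad t=\alpha^{-C_2},$$

where $C_2$ is sufficiently large. Condition 3 holds with $\lambda=1/(\eta\alpha)$, because $W-\eta\alpha\|x\|^2$ is SOS. Appending $\tfrac12\sqrt{\eta\alpha}\,x$ to $r$ gives an SOS certificate for $K$ of cost $O(\log(1/\alpha))$. Theorem 4.3(a) gives the lift. ∎

## 5. Comparison on explicit families

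### 5.1. A planar quadratic system

Consider

$$\dot x_1=-x_1+Rx_1x_2,\qquad\dot x_2=-x_2,\qquad K=[-1,1]^2,\qquad R\ge5. \tag{5.1}$$

This is a rescaling of the system of Ahmadi, Krstić, and Parrilo [1], which has no global polynomial Lyapunov function.

**Proposition 5.1 (separation from the degree hierarchy).** For (5.1), a lift of dimension $O(\log^4R)$ carries a spectral certificate for $K$. Every SOS certificate for $K$ has $\deg V\ge R/26$.

*Proof.* See Appendix C.1. ∎

The full monomial SOS basis therefore has $\Omega(R^2)$ elements, which is exponential in the bit length of an integer $R$.

### 5.2. A sparse cubic cascade

The next family also excludes sparse monomial bases. For $k\ge2$, put $z_0=\tilde z_0=x_0$ and consider the system in $3k+2$ variables

$$\begin{aligned}
\dot x_j&=-x_j, &&0\le j\le k,\\
\dot z_j&=-z_j+z_{j-1}(x_0-2x_j),\qquad \dot{\tilde z}_j=-\tilde z_j+\tilde z_{j-1}x_0, &&1\le j\le k,\\
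\dot\xi&=-\xi+\xi^2(\tilde z_k-z_k).
\end{aligned} \tag{5.2}$$

For $a\in\{0,1\}^k$, let $X_a$ be the state with $x_0=1$, $x_j=a_j$, $z_j=\tilde z_j=0$ for $j\ge1$, and $\xi=(k+2)!$. Write $|a|=\sum_ja_j$, and let $K=\{X_a:\ |a|\text{ even}\}$.

**Proposition 5.2 (separation from every monomial basis).** For (5.2), a lift of dimension $O(k^{14})$ carries a spectral certificate for $K$. Every polynomial $V$ with $K\subset\{V<1\}\subset\mathrm{ROA}$ has at least $2^k-1$ monomials. Consequently, every monomial Gram basis of an SOS certificate for $K$, and every monomial lift that certifies $K$, has at least $2^{k/2}$ elements.

*Proof.* See Appendix C.2. The lower bound uses the parity argument of Minsky and Papert [12]. ∎

### 5.3. The role of the weight and the gauge

Consider

$$\dot x=-x\big((x-1)^2+\varepsilon^2\big),\qquad K=[0,2],\qquad0<\varepsilon\le1. \tag{5.3}$$

The function $V=x^2/5$ satisfies $-LV=\tfrac25\big((x^2-x)^2+\varepsilon^2x^2\big)$. By Corollary 3.2, the lift $(x,x^2,x^3,x^4)$ carries a spectral certificate for $K$ for every $\varepsilon$. Two natural restrictions destroy this uniformity.

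**Proposition 5.3 (restricted certificates).** For every $D$ there is $\varepsilon_0>0$ such that the following hold for (5.3) with $\varepsilon<\varepsilon_0$, for every admissible extension.

(a) No lift by monomials of degree at most $D$ carries a spectral certificate for $K$ with $Q$ diagonal in the monomial basis.

(b) No lift contained in $\mathfrak m_D$ satisfies $\max_K\sqrt{P\circ\Phi}<\rho_{\rm an}$, for any weight.

*Proof.* See Appendix C.3. ∎

In particular, the problem with $Q=I$ solved in [8] does not simulate SOS uniformly in the margin, even if its diagonal gains are replaced by the full extension space.

## 6. Conclusion and Future Work

With free extension and weight, the spectral test on full monomial lifts has the same reach as SOS, up to a factor of two in degree. On quadratically generated lifts of fixed-degree systems, its dimension matches the arithmetic cost of SOS certificates up to a polynomial. Quadratization can therefore be exponentially smaller than any monomial SOS program, and in fixed dimension and degrees it accepts polynomial Lyapunov functions with no SOS structure.

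Our construction starts from a given Lyapunov function and uses widely separated weights. It does not yield an efficient search procedure or a well-conditioned lift, and the constant in Theorem 4.5 is not controlled in $n$, $d$, or $e$. It also remains open whether the degree doubling in Corollary 3.2 is necessary, and whether diagonal stabilizer gains from a prescribed reference extension suffice once $Q$ is free.

## References

1. A. A. Ahmadi, M. Krstić, and P. A. Parrilo, *A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function*, Proc. IEEE CDC, 2011.
2. A. A. Ahmadi and P. A. Parrilo, *Stability of polynomial differential equations: complexity and converse Lyapunov questions*, arXiv:1308.6833.
3. Y. Alekseev, D. Grigoriev, E. A. Hirsch, and I. Tzameret, *Semi-algebraic proofs, IPS lower bounds, and the τ-conjecture: can a natural number be negative?*, Proc. STOC, 2020.
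4. R. Berr and T. Wörmann, *Positive polynomials on compact sets*, Manuscripta Math. 104 (2001).
5. J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
6. A. Bychkov and G. Pogudin, *Optimal monomial quadratization for ODE systems*, arXiv:2103.08013.
7. Y. Cai and G. Pogudin, *Dissipative quadratizations of polynomial ODE systems*, Proc. TACAS, 2024; arXiv:2311.02508.
8. Y. Cai and G. Zardini, *Optimizing Lyapunov certificates via stability-preserving quadratization for polynomial systems*, arXiv:2609.18871.
9. C. N. Delzell, *A continuous, constructive solution to Hilbert's 17th problem*, Invent. Math. 76 (1984).
10. B. Kramer, *Stability domains for quadratic-bilinear reduced-order models*, SIAM J. Appl. Dyn. Syst. 20 (2021); arXiv:2009.02769.
11. B. Kramer and G. Pogudin, *Discovering polynomial and quadratic structure in nonlinear ordinary differential equations*, arXiv:2502.10005.
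12. M. Minsky and S. Papert, *Perceptrons*, MIT Press, 1969.
13. P. A. Parrilo, *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization*, PhD thesis, Caltech, 2000.
14. M. M. Peet and A. Papachristodoulou, *A converse sum of squares Lyapunov result with a degree bound*, IEEE Trans. Automat. Control 57 (2012); arXiv:1201.2619.
15. W. Tan and A. Packard, *Stability region analysis using polynomial and composite polynomial Lyapunov functions and sum-of-squares programming*, IEEE Trans. Automat. Control 53 (2008).
16. A. Taveira Blomenhofer et al., *Optimal degree bounds for sum-of-squares representations*, arXiv:2610.24638.
17. A. Tesi, F. Villoresi, and R. Genesio, *On the stability domain estimation via a quadratic Lyapunov function: convexity and optimality properties for polynomial systems*, IEEE Trans. Automat. Control 41 (1996).
18. Y. Zhao and T. Gan, *Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares*, arXiv:2610.26976.
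19. Y. Zhao, T. Zhao, and T. Gan, *Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity*, arXiv:2612.03890.

## Appendix A. Partial certificates: proofs

### A.1. Realization

*Proof of Lemma 3.4.* The congruence in Definition 3.3 gives $-Q+c-L_0P=2w^\top h(w)$ for some $h\in I_2^N$. The field $F=F_0+P^{-1}h$ is admissible, and

$$2w^\top PF(w)=-Q(w)+c(w).$$

Write $F(w)=Aw+q(w)$ with $q$ homogeneous quadratic. Comparing degrees gives $A^\top P+PA=-Q$ and $2w^\top Pq(w)=c(w)$.

It remains to choose the representation of $q$. Write $\ell_j(w)=a_j^\top w$ and $b_j(w)=w^\top B_jw$ with $B_j$ symmetric, and put

$$B(w)=\sum_j\ell_j(w)B_j,\qquad k(w)=Pq(w)-\tfrac12B(w)w .$$

Then $w^\top k(w)=0$. Differentiating gives $Dk(w)^\top w=-k(w)$, while Euler's identity gives $Dk(w)w=2k(w)$. Hence

$$\Omega(w):=\tfrac13\big(Dk(w)-Dk(w)^\top\big)$$

is skew-symmetric, is linear in $w$, and satisfies $\Omega(w)w=k(w)$.

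Define the blocks of $H$ by $\sum_iw_iM_i=P^{-1}\big(\tfrac12B(w)+\Omega(w)\big)$. Then $H(w\otimes w)=q(w)$. The skew part cancels in $G$, so $G=\sum_ja_j\otimes B_j$ and

$$J_Q=\sum_j\big(P_f^{-\top}a_j\big)\otimes\big(Q_f^{-\top}B_jQ_f^{-1}\big).$$

In each term, the first factor has norm at most $1$ and the second has norm at most $\gamma_j$. Thus $\|J_Q\|\le\gamma$. ∎

### A.2. The two moves

*Proof of Lemma 3.5.* Constants below do not depend on $\delta>0$.

(a) After subtracting an element of $\mathcal R(Q)$ from $f$, we may assume $f=\sum_ia_ib_i$ with $\hat a_i^2\le P$ and $b_i\in\mathcal R(Q)$. Set

$$Q'=Q+\delta\hat f^2,\qquad c'=c+\sum_i\hat a_i\,(\delta\hat f\hat b_i).$$

Since $\hat f-\sum_i\hat a_i\hat b_i\in I_2$, we have $-Q'+c'\equiv-Q+c$. The old terms of $c$ keep their bounds because $Q'\ge Q$. The new terms satisfy $|\delta\hat f\hat b_i|\le C\sqrt\delta\,Q'$. Thus the bound grows by $O(\sqrt\delta)$, the form $P$ is unchanged, and $f\in\mathcal R(Q')$.

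(b) The hypotheses give a linear form $\ell$ and a quadratic form $b$ with

$$(\ell+b)\circ\Phi=Lf,\qquad|\hat f\ell|\le CQ,\qquad|b|\le CQ .$$

By (3.1), $L_0(\hat f^2)\equiv2\hat f\ell+2\hat fb$. Set

$$P'=P+\delta\hat f^2,\qquad Q'=Q-2\delta\hat f\ell,\qquad c'=c+(\sqrt\delta\,\hat f)(2\sqrt\delta\,b).$$

Then $L_0P'\equiv-Q'+c'$ and $Q'\ge(1-2C\delta)Q$. For small $\delta$ this is a partial certificate with bound $(\gamma+2C\sqrt\delta)/(1-2C\delta)$, and $f\in\mathcal R(P')$. ∎

## Appendix B. Arithmetic cost: proofs

### B.1. Layered closure

*Proof of Lemma 4.2.* Put $\xi=(x,g_1,\dots,g_m)$ and $b=(x,0)$. Then $\xi=b+q(\xi,\xi)$ for a symmetric bilinear map $q$. The first $n$ components of $q$ vanish, and every other component involves only earlier coordinates.

The matrix $\Gamma(\zeta)=2q(\zeta,\cdot)$ is strictly lower triangular and linear in $\zeta$. Each of its rows involves only earlier coordinates of $\zeta$. Write a prime for $L$, and define

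$$U=(I-\Gamma(\xi))^{-1}-I,\qquad Z=(I+U)\Gamma(\xi').$$

Since $\Gamma(\xi)$ is nilpotent, $U$ and $Z$ are strictly lower triangular matrices with entries in $\mathfrak m$. Their first $n$ rows vanish. The definitions and two differentiations give

$$\begin{gathered}
\xi=b+\tfrac12\Gamma(\xi)\xi,\qquad \xi'=b'+\Gamma(\xi)\xi',\qquad \xi''=b''+\Gamma(\xi)\xi''+\Gamma(\xi')\xi',\\
U=\Gamma(\xi)+\Gamma(\xi)U,\qquad Z=\Gamma(\xi')+\Gamma(\xi)Z .
\end{gathered} \tag{B.1}$$

A third differentiation gives $(I-\Gamma(\xi))\xi'''=b'''+3\Gamma(\xi')\xi''$. With the formula for the derivative of an inverse matrix, we obtain

$$\begin{gathered}
\xi'''=b'''+Ub'''+3Z\xi'',\qquad U'=Z+ZU,\\
Z'=Z^2+\Gamma(\xi'')+U\Gamma(\xi'').
\end{gathered} \tag{B.2}$$

Let $E_0=\mathfrak m_{3d-2}$. This lift contains the entries of $b,b',b'',b'''$. Obtain $E_i$ from $E_{i-1}$ by adjoining the entries in row $n+i$ of $\xi,\xi',\xi'',U,Z$.

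By triangularity, (B.1) expresses each new element using only earlier rows, so $E_i\subset E_{i-1}^{[2]}$. The derivatives of the new entries of $\xi$ and $\xi'$ lie in $E_i$. By (B.2), the derivatives of the other new elements lie in $E_i^{[2]}$. Thus every $E_i$ is a lift, and $E_m$ is layered.

Step $i$ adjoins at most $3+2(n+i-1)$ elements. These numbers sum to $m(m+2n+2)$. ∎

### B.2. Positivity at logarithmic cost

We use two classical results.

- **Finiteness theorem** [5, Thm. 2.7.2]. A closed semialgebraic subset of $\mathbb R^k$ is a finite union of sets $\{\varphi_1\ge0,\dots,\varphi_l\ge0\}$ with polynomial $\varphi_i$.
- **Krivine–Stengle Positivstellensatz** [5, Thm. 4.4.2]. If $\{\varphi_1\ge0,\dots,\varphi_l\ge0,\ h\ne0\}$ is empty, then $-h^{2j}$ lies in the preordering generated by the $\varphi_i$ for some $j\ge0$. This preordering consists of the sums of products of the $\varphi_i$ with SOS coefficients.

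*Proof of Proposition 4.4.* All constants $C$ depend only on $n$ and $e$. Put $\omega=\|x\|^2$ and

$$\mathcal T=\{\sigma_0+\sigma_1g:\ \sigma_0,\sigma_1\text{ SOS}\}.$$

This set is closed under sums and products. Call an element *short* if it has such a representation of degree at most $C$. A short element can be written with a bounded number of squares, of bounded cost. Sums and products of boundedly many short elements are short.

By condition 3, $t-\omega$ is short. Hence so is $t^a-\omega^a$ for bounded $a$.

*Step 1: a uniform identity with a denominator.* Regard $t$ and the coefficient vector $c$ of $(f,g)$ as variables. The pairs $(c,t)$ with $t\ge2$ such that

$$\text{for every }x,\qquad tf(x)\ge\omega(x)\quad\text{or}\quad tg(x)\le-1$$

form a closed semialgebraic set. Decompose it by the finiteness theorem.

For each piece $\{\varphi_i(c,t)\ge0\}$, the conditions $\varphi_i\ge0$, $g\ge0$, $-f\ge0$, $\omega\ne0$ have no common solution $(c,t,x)$. The Positivstellensatz gives

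$$q_0f=\omega^J+\sigma,$$

with $q_0$ and $\sigma$ in the preordering of $\mathbb R[c,t,x]$ generated by the $\varphi_i$ and $g$. After multiplying by a power of $\omega$, we may assume $J\ge\max(2,e)$.

There are finitely many such identities. Choose one whose piece contains the given $(c,t)$, and substitute these values. The $\varphi_i$ become nonnegative constants. Thus $q_0$ and $\sigma$ become short, and the coefficients of $q_0$ are at most $t^C$ in absolute value.

*Step 2: remove the degeneracy at the origin.* Write $\phi\preccurlyeq\psi$ if $\psi-\phi$ is SOS. By conditions 1 and 2, $f$ has no linear part, and its quadratic part is at least $\omega/t$.

Every other monomial of $f$ factors as $\mu_1\mu_2$, with degrees $1\le a\le J$ and $2\le b\le J$. For $0<\epsilon\le1$,

$$\pm2\mu_1\mu_2\preccurlyeq\epsilon\mu_1^2+\epsilon^{-1}\mu_2^2\preccurlyeq\epsilon\omega^a+\epsilon^{-1}\omega^b\preccurlyeq2\epsilon\omega+2\epsilon^{-2J-1}\omega^J .$$

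For the last step, note that $\omega^a\le\omega+\omega^J$ and $\omega^b\le\epsilon^2\omega+\epsilon^{-2J}\omega^J$ for $\omega\ge0$. A univariate polynomial nonnegative on $[0,\infty)$ has the form $\sigma_0(\omega)+\omega\sigma_1(\omega)$ with SOS $\sigma_i$, so it is SOS in $x$.

Taking $\epsilon=t^{-C}$ shows that $f-\omega/(2t)+M_1\omega^J$ is SOS for some $0<M_1\le t^C$. Put $q=2t(1+M_1q_0)$. Then

$$qf=\omega+\sigma',\qquad q\text{ and }\sigma'\text{ short}.$$

There is $M$ with $2\le M\le t^C$ such that $M-q$ and $f+M\omega$ are short. For the first, bound each monomial of $q$ by $\pm2\mu_1\mu_2\preccurlyeq\omega^{\deg\mu_1}+\omega^{\deg\mu_2}$ and use that $t^a-\omega^a$ is short. For the second, add $M_1\omega(t^{J-1}-\omega^{J-1})$ to the SOS polynomial $f+M_1\omega^J$.

*Step 3: remove the denominator by repeated squaring.* Put $u=1-q/M$. The polynomials

$$u,\qquad1-u^2=\frac qM(1+u),\qquad\tau:=Mf(1-u^2)-\omega=\omega u+\sigma'(1+u)$$

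are short. Define $u_j=u^{2^j}$ and

$$\Pi_j=\prod_{i<j}(1+u_i^2),\qquad S_0=1,\qquad S_{j+1}=\Pi_j^2+2u_j^2S_j .$$

Then

$$(1-u^2)\Pi_j=1-u_j^2,\qquad\Pi_j=2^ju_j^2+(1-u^2)S_j . \tag{B.3}$$

The first identity telescopes. The second follows by induction from

$$\Pi_{j+1}-2^{j+1}u_j^4=(1-u_j^2)\Pi_j+2u_j^2\big(\Pi_j-2^ju_j^2\big).$$

Let $k$ be the least integer with $2^k\ge M^2$, so $k=O(\log t)$. Multiply $Mf(1-u^2)=\omega+\tau$ by $\Pi_k$ and use (B.3). This gives

$$Mf=u_k^2\,\big(Mf+2^k\omega\big)+S_k\,\big((1-u^2)\omega\big)+\Pi_k\,\tau . \tag{B.4}$$

The second factor of each term is short. The first factors are SOS of low cost:

- The polynomials $u_0,\dots,u_k$ and $\Pi_0,\dots,\Pi_k$ take $O(k)$ multiplications.
- $\Pi_k$ is the sum of the squares of the real and imaginary parts of $\prod_{j<k}(1+\mathrm i\,u_j)$, which also take $O(k)$ multiplications.
- With $\pi_j=\prod_{j\le i<k}u_i$, we have $S_k=2^k\pi_0^2+\sum_{j<k}2^{k-1-j}(\Pi_j\pi_{j+1})^2$. The $k+1$ polynomials squared here take $O(k)$ multiplications in total.

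Expanding (B.4) takes $O(k)$ further multiplications and yields $f=\|r\|^2+\|s\|^2g$. Since $f(0)=0$ and $g(0)>0$, all entries of $r$ and $s$ vanish at the origin. ∎

## Appendix C. The explicit families: proofs

We use the inequalities of Markov and Chebyshev. If $\deg\phi\le D$ and $|\phi|\le1$ on $[-1,1]$, then $|\phi'|\le D^2$ on $[-1,1]$, and $|\phi(s)|\le(2|s|)^D$ for real $s$ with $|s|\ge1$.

### C.1. The planar system

*Proof of Proposition 5.1. Upper bound.* Let $M=2^k$ be the least power of two with $M\ge13R^2$. Put

$$z=1+x_2^2,\qquad V=\tfrac14x_2^2+\delta x_1^2z^{M+1},$$

with $\delta>0$ so small that $V<1$ on $K$. Then

$$-LV=\tfrac12x_2^2+\delta x_1^2z^M(1+\beta),\qquad\beta=2(1-Rx_2)z+2(M+1)x_2^2-1 .$$

For $|x_2|\le2$ we have $\beta\ge1-10R|x_2|+25R^2x_2^2\ge0$. By the Markov–Lukács theorem, $\beta=\sigma_0+\sigma_1(1-x_2^2/4)$ with univariate SOS polynomials $\sigma_i$ of degree at most four. Hence

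$$-LV=\tfrac12x_2^2+\delta x_1^2z^M+\delta x_1^2z^M\big(\sigma_0+\delta\sigma_1x_1^2z^{M+1}\big)+\delta x_1^2z^M\sigma_1(1-V).$$

In $V$ and in the second term, use

$$z^M=1+Mx_2^2+\sum_{j<k}2^{k-1-j}\big(z^{2^j}-1\big)^2,$$

which puts $x_1$ in the spans of $v$ and $r$. Elsewhere use $z^M=(z^{M/2})^2$. This gives an SOS certificate of cost $O(k)$, and Theorem 4.3(a) applies.

*Lower bound.* Let $V$ come from an SOS certificate for $K$. Put $D=\deg V$ and $\bar V=V/V(0,1)$. The set $\{\bar V\le1\}$ is bounded and positively invariant, and $\bar V(0,\cdot)$ increases strictly from $0$ to $1$ on $[0,1]$.

Put $\Delta=1-\bar V(0,\tfrac34)$. Then $0\le1-\bar V(0,\cdot)\le\Delta$ on $[\tfrac34,1]$. Chebyshev's inequality at $x_2=0$ gives $\Delta\ge14^{-D}$.

Let $X>0$ be the least number with $\bar V(X,\tfrac34)=1$. The trajectory from $(a,\tfrac34)$ satisfies $x_1=\tfrac43ax_2e^{R(3/4-x_2)}$. Therefore $0\le\bar V\le1$ on $[0,X']\times[\tfrac14,\tfrac12]$, where $X'=Xe^{R/4}/3\ge X$.

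Chebyshev's inequality in $x_2$ gives $|\bar V(\cdot,\tfrac34)|\le6^D$ on $[0,X']$. Markov's inequality in $x_1$ then gives

$$\Delta\le2D^26^DX/X'=6D^26^De^{-R/4}.$$

Thus $e^{R/4}\le6D^2\,84^D\le e^{6.5D}$, and $D\ge R/26$. ∎

### C.2. The cubic cascade

*Proof of Proposition 5.2. Upper bound.* Define

$$\psi_j=\tilde z_jx_0^{k-j}-z_j\prod_{j<i\le k}(x_0-2x_i),\qquad0\le j\le k .$$

These polynomials have cost $O(k)$ and vanish on $K$. They satisfy $L\psi_j=-(k-j+1)\psi_j+\psi_{j-1}$, with $\psi_{-1}=0$. This linear system is Hurwitz, so some positive definite form $B$ satisfies $LB(\psi)=-\|\psi\|^2$.

For $\theta>0$, let $\zeta$ collect $x_0,\dots,x_k$ and the variables $\theta^jz_j$ and $\theta^j\tilde z_j$ for $j\ge1$. Then $L\zeta=-\zeta+\theta q(\zeta)$, where the homogeneous quadratic map $q$ does not depend on $\theta$. Put

$$V=\Lambda B(\psi)+\delta(\|\zeta\|^2+\xi^2).$$

Since $L\xi=-\xi+\xi^2\psi_k$, expansion gives

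$$\begin{aligned}
-LV={}&\delta(\|\zeta\|^2+\xi^2)(1-V)+\Lambda\|\psi\|^2+\tfrac\delta2\|\zeta\|^2+\delta\xi^2+\tfrac\delta2\|\zeta-2\theta q\|^2\\
&+\delta\big(\delta\|\zeta\|^4-2\theta^2\|q\|^2\big)+\delta\|\zeta\|^2\big(V-\delta\|\zeta\|^2\big)+\delta\xi^2(V-2\xi\psi_k).
\end{aligned}$$

The values of $V$ on $K$ do not depend on $\theta$ or $\Lambda$. Choose $\delta>0$ so that they are less than one. Next choose $\theta$ so small that $\delta\|\zeta\otimes\zeta\|^2-2\theta^2\|q\|^2$ is a sum of squares of quadratic forms. Finally, choose $\Lambda$ so large that $V-2\xi\psi_k$ is a positive semidefinite form in $(\psi,\zeta,\xi)$.

The display is now an SOS certificate whose entries have degree at most two in $(\psi,\zeta,\xi)$. Its cost is $O(k^2)$. Theorem 4.3(a) with $d=3$ gives dimension $O(k^{14})$.

*Lower bound.* Along the trajectory from $X_a$,

$$\tilde z_k=e^{-t}(1-e^{-t})^k/k!,\qquad z_k=(-1)^{|a|}\tilde z_k .$$

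If $|a|$ is odd, then

$$\frac{e^{-t}}{\xi(t)}=\frac1{(k+2)!}-2\int_0^te^{-s}\tilde z_k(s)\,ds .$$

The integral over $[0,\infty)$ equals $1/(k+2)!$, so $\xi$ escapes in finite time. Hence $V(X_a)<1$ for even $|a|$ and $V(X_a)\ge1$ for odd $|a|$.

Expand $a\mapsto V(X_a)$ as a multilinear polynomial on $\{0,1\}^k$, and identify points with subsets. For $S\ne\varnothing$, the coefficient of $\prod_{j\in S}a_j$ is

$$(-1)^{|S|}\sum_{T\subset S}(-1)^{|T|}\big(V(X_T)-1\big).$$

Every summand is nonpositive, and the one for $T=\varnothing$ is negative. So all $2^k-1$ coefficients are nonzero. Each monomial of $V$ restricts to a multiple of a single multilinear monomial, so $V$ has at least $2^k-1$ monomials.

A quadratic form in $N$ monomials has at most $N(N+1)/2$ terms. For $k\ge2$ this forces $N\ge2^{k/2}$. ∎

### C.3. The restricted certificates

*Proof of Proposition 5.3.* Positive constants $c_D,C_D$ depend only on $D$. Suppose a certificate of either kind exists. Choose $\rho$ strictly between $\max_K\sqrt{P\circ\Phi}$ and the relevant threshold, $1/\|J_Q\|$ or $\rho_{\rm an}$. Put $V=P(\Phi)/\rho^2$ and $q=Q(\Phi)/\rho^2$. In both cases $|LV+q|\le\sqrt V\,q$, so

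$$(1-\sqrt V)\,q\le x\big((x-1)^2+\varepsilon^2\big)V'\le2q\qquad\text{on }[0,2]. \tag{C.1}$$

Thus $V$ is nondecreasing on $[0,2]$, and $0\le1-V\le1-V(1)$ on $[1,2]$. Since $V(0)=0$, Chebyshev's inequality gives

$$1-\sqrt{V(1)}\ge c_D . \tag{C.2}$$

(a) A diagonal weight gives $q\le4^Dq(1)$ on $[0,2]$. By (C.1), $0\le V'\le C_Dq(1)$ on $[\tfrac32,2]$. Chebyshev's inequality then gives $V'(1)\le C_Dq(1)$. At $x=1$, (C.1) and (C.2) yield

$$c_Dq(1)\le\varepsilon^2V'(1)\le C_D\varepsilon^2q(1).$$

Since $q(1)>0$, this bounds $\varepsilon$ from below.

(b) The identity $F\circ\Phi=L\Phi$ holds over $\mathbb C$, so $w=\Phi(1+\mathrm i\varepsilon)$ is a nonzero complex zero of $F$. Therefore

$$0=2\operatorname{Re}w^*PF(w)\le\|w\|^2\Big(-\lambda_{\min}(Q)+2\|H\|\sqrt{\|P\|}\,\|P_fw\|\Big),$$

and $\|P_fw\|>\rho$.

The vector polynomial $P_f\Phi/\rho$ has degree at most $D$ and norm at most one on $[0,2]$. By Lagrange interpolation, it is $C_D$-Lipschitz on the complex disc $|x-1|\le1$. Hence $\sqrt{V(1)}\ge1-C_D\varepsilon$, and (C.2) again bounds $\varepsilon$ from below. ∎
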